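# Simplification Orderings for Local Algebraic Functional Systems of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define an embedding relation on simply typed, η-long λ-terms with function symbols, in which application is treated as a symbol. We prove that it is a well-quasi-order on every finitely generated set of closed terms, whatever the orders of the symbols and the bound variables. A non-terminating local Algebraic Functional System (AFS) in η-long form always has a dependency chain inside such a set. This gives a version of Dershowitz's theorem for these systems: a simplification ordering proves termination without a proof of well-foundedness. In particular, weakly monotonic algebras over the non-negative reals can be used, provided that application and the function symbols each satisfy one inequality.

## 1. Introduction

In first-order rewriting, an ordering that is monotonic and has the subterm property need not be proved well-founded. By Kruskal's theorem [11], every infinite sequence of terms over a finite signature has a member that is embedded in a later one. Dershowitz [5] concluded that compatibility with such a *simplification ordering* implies termination.

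For higher-order rewriting, well-foundedness is normally obtained from a computability argument or from a well-founded carrier set. Blanqui, Jouannaud and Rubio [3] pointed out that Kruskal's theorem had no counterpart for terms with binders, and doubted whether one could exist. Variables of functional type and β-reduction add a further obstacle: the obvious embedding then contradicts even the rule $\mathsf k(x)\to x$ (Example 4.2).

Our starting point is the dynamic dependency pair approach of Kop and van Raamsdonk [10]. They observe that in a *local* AFS, reduction below a binder can largely be postponed. One consequence is that a dependency chain only needs terms assembled from finitely many pieces, taken from the rules and the initial term. We call such a set of terms *finitely generated*. Its members may still nest binders of any type to any depth.

We prove two results, both for η-long terms over one base type and with no bound on the order of types.

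* **A Kruskal theorem** (Theorem 5.6). For each type we give a term $H$ built from λ-abstraction, application, joins and a least element. Any monotonic ordering in which all function symbols and all application operators dominate $H$ is a well-quasi-order on each finitely generated set. For a first-order symbol, dominating $H$ is the usual subterm property.
* **A Dershowitz theorem** (Theorem 8.4). A local AFS terminates if such an ordering orients its rules strictly, or orients its rules weakly and its dynamic dependency pairs strictly, subject to the usual condition on marked symbols. The system need not be plain function passing.

The main work is a factorisation theorem (Theorem 6.7). It cuts a term in two so that, along the cut, each side can pass to the other as much as the type of the cut allows.

***Paper Setup.*** Sections 2 and 3 cover earlier work and notation. Section 4 shows why two direct extensions of the first-order theorem fail. Section 5 defines simplification orderings. Section 6 proves the factorisation theorem, and Section 7 derives the Kruskal theorem from it. Section 8 gives the application to termination.

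## 2. Background and Related Work

*This section places the results in the literature and lists the ideas that we borrow.*

***Higher-order orderings.*** Early orderings compare higher-order terms through a first-order interpretation [2]. The higher-order recursive path ordering [8] and its successors rely on computability [3]. The semantic method of Gandy [6] and van de Pol [13], adapted to dependency pairs in [10], requires a well-founded carrier.

***Well-quasi-orders on λ-terms.*** Asada and Kobayashi [1] conjectured that the logical relation induced by tree embedding is a well-quasi-order on λ-terms over a first-order signature, and they proved this up to order three. Their relation identifies β-equal terms. Ours keeps each application as a node and allows higher-order symbols, so our theorem does not decide their conjecture.

***Borrowed ideas.*** Postponing reductions below binders goes back to weak reduction [4]. Lemmas 8.2 and 8.3 adapt arguments from [10, Sections 5 and 6], and application is also turned into a symbol in [10, Section 7.2]. The requirement $f\succeq H$ resembles a single instance of the computability closure [3], and the maps between types in Section 5 are in the spirit of [6].

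Section 7 uses the minimal bad sequence argument of Nash-Williams [12]. It treats the lowest order first, as proofs of Friedman's gap theorem treat the lowest label [14]. Our factorisation plays the part of Thomas's linked tree-decompositions [15] in graph minor theory. Orders of types take the place of sizes of separators.

## 3. Preliminaries

*This section fixes the format of terms and rules, and defines finitely generated sets.*

***Types and Terms.*** We use one base type $o$; identifying base types loses no infinite reductions. Put $\mathrm{ord}(o)=0$ and $\mathrm{ord}(\sigma_1\Rightarrow\dots\Rightarrow\sigma_n\Rightarrow o)=1+\max_i\mathrm{ord}(\sigma_i)$. The order of a term is that of its type. The order of a finite set of variables is the largest order of a member, or $-1$ if the set is empty.

Function symbols have arguments of arbitrary types and output type $o$. There is a constant $\mathsf c$ that does not occur in the rules, and the terms $\lambda\vec x.\mathsf c$ are called *dummies*. The *long* terms are given by

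$$s::=f(A_1,\dots,A_n)\mid y\cdot A_1\cdots A_n\mid A\cdot A_1\cdots A_n\ \ (n\ge1),\qquad A::=\lambda\vec y.s,$$

where every $s$ has type $o$. The third form is a *redex*. We call $A$ an abstraction even if its list of parameters is empty.

A *scheme* is like a long term, except that a free variable may stand alone as an argument of a function symbol. Its *subschemes* are its parts of the form $s$ or $A$.

***Rules and Rewriting.*** An AFS [7] in long form is a finite set $\mathcal R$ of rules $l\to r$. Here $l$ and $r$ are base-type schemes without redexes, $l$ is headed by a function symbol, and $FV(r)\subseteq FV(l)$. The head of $l$ is a *defined* symbol. All AFSs below are in long form; see [9] for the η-expansion of rules, which preserves non-termination.

The relation $\to$ consists of rule steps and β-steps on *all* simply typed terms, and termination refers to this relation. An AFS is *local* if each free variable of a left-hand side occurs in it once, is not applied, and is not below a λ.

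**Definition 3.1.** Let $\mathcal S$ be a finite set of schemes. Then $\mathrm{Gen}(\mathcal S)$ is the least set of closed long terms that contains $S\delta$ whenever $S\in\mathcal S$ and $\delta$ maps $FV(S)$ into $\mathrm{Gen}(\mathcal S)$. Such a set is *finitely generated*.

**Example 3.2.** Our running example is the following local AFS, where $G:(o\Rightarrow o)\Rightarrow o$:

$$\begin{aligned}\mathsf{walk}(\mathsf{nil},G)&\to G\cdot(\lambda z.z)\\ \mathsf{walk}(\mathsf{cons}(x,y),G)&\to\mathsf{walk}(y,\ \lambda F.\,G\cdot(\lambda z.\,F\cdot\mathsf{cons}(x,z)))\end{aligned}$$

Each use of the second rule adds a binder of functional type. All the resulting abstractions are obtained by iterating one scheme.

## 4. The First-Order Theorem and Two Failed Extensions

*This section explains why neither of the two obvious subterm properties will do.*

An infinite sequence in a quasi-order is *bad* if there are no $i<j$ with $a_i\preceq a_j$. A *well-quasi-order* (wqo) has no bad sequence. Finite products of wqos are wqos. Kruskal's theorem says that a monotonic quasi-order with $f(\vec x)\succeq x_i$ is a wqo on the closed terms over a finite first-order signature.

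The subterm property of [10, Section 5.5] instantiates bound variables by constants: $f(\vec x)\succeq x_i\cdot\vec{\mathsf c}$. This is too weak for a Kruskal theorem.

**Example 4.1.** Over $\mathbb R_{\ge0}$, interpret

$$\mathsf c=0,\qquad \mathsf e(x)=2x,\qquad \mathsf f(F)=F(1),\qquad \mathsf h(x,F)=\max\Big(x,\ F(0),\ \frac{x+F(x)}2\Big).$$

These functions are weakly monotonic and have that subterm property. Let $A_0=\lambda x.\mathsf e(x)$ and $A_{n+1}=\lambda x.\mathsf h(x,A_n)$. The terms $\mathsf f(A_n)$ lie in a finitely generated set, and their values $1+2^{-n}$ decrease strictly.

We could instead let every term dominate its closed subterms of the same type. Kruskal's theorem would then apply directly to the trees of schemes. But this is too strong.

**Example 4.2.** Let $F=\lambda y.\,\mathsf k((\lambda x.y)\cdot y)$ and $s=(\lambda x.\mathsf g(F))\cdot\mathsf g(F)$. The proposed property gives $\lambda x.\mathsf g(F)\succeq F$. Monotonicity and β then give $s\succeq F\cdot\mathsf g(F)\succeq\mathsf k(s)$. So the rule $\mathsf k(x)\to x$ cannot be oriented strictly.

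Thus a bound variable must be able to stand for other material, but a function must not be recoverable through a term of lower order.

## 5. Simplification Orderings

*This section defines the embedding and states the main theorem.*

We compare terms through *expressions*. These are simply typed λ-terms modulo βη, with the following constants:

* $\bot:o$ and $\sqcup:o\Rightarrow o\Rightarrow o$, both extended pointwise to all types;
* a curried constant $f$ and a marked copy $f^\sharp$ for each function symbol;
* $\mathsf{ap}_\sigma:\sigma\Rightarrow\sigma$ for each functional type $\sigma$.

An *ordering* is a quasi-order $\succeq$ on expressions of equal type, closed under contexts and substitution, in which $\bot$ is least and $a\sqcup b$ is a least upper bound. Its strict part is $\succ$ and its equivalence is $\equiv$.

### 5.1. Moving Between Types

Let $T_d=T_0\Rightarrow\dots\Rightarrow T_{d-1}\Rightarrow o$, a type of order $d$. A *bus* is a sequence $q=(q_0,q_1,\dots)$ of expressions $q_d:T_d$. Buses are joined and compared componentwise. We write $q\succeq_kp$ if $q_d\succeq p_d$ for all $d\le k$. Put

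$$\mathrm{act}_k(q)=\bigsqcup_{d\le k}q_d\,q_0\cdots q_{d-1}.$$

**Definition 5.1.** For $\sigma=\sigma_1\Rightarrow\dots\Rightarrow\sigma_n\Rightarrow o$ and $a:\sigma$, define by recursion on $\sigma$:

$$\begin{aligned}q{\uparrow_\sigma}&=\lambda x_1\dots x_n.\ \mathrm{act}_{\mathrm{ord}(\sigma)}(q\sqcup{\downarrow}x_1\sqcup\dots\sqcup{\downarrow}x_n),\\ a[q]&=a\;(q{\uparrow_{\sigma_1}})\cdots(q{\uparrow_{\sigma_n}}),\\ ({\downarrow}a)_d&=\lambda p_0\dots p_{d-1}.\ a[(p_0,\dots,p_{d-1},\bot,\bot,\dots)].\end{aligned}$$

Let $H_\sigma=(\bot,\bot,\dots){\uparrow_\sigma}$. An expression $a:\sigma$ is *large* if $a\succeq H_\sigma$.

We usually omit type subscripts, and write ${\downarrow}\vec a$ for the join of the ${\downarrow}a_i$. For $x,y:o$ and $F:o\Rightarrow o$, the definitions give

$$H\,x\,y\equiv x\sqcup y,\qquad H\,F\,x\equiv x\sqcup F(x\sqcup F\bot).$$

**Lemma 5.2.** The following hold in every ordering.

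1. $q{\uparrow_\sigma}$ depends only on the $q_d$ with $d\le\mathrm{ord}(\sigma)$, and $a[q]$ only on those with $d<\mathrm{ord}(a)$.
2. If $m\succeq{\downarrow}a$ and $k\ge\mathrm{ord}(a)$, then $\mathrm{act}_k(m)\succeq a[m]$.
3. ${\downarrow}(q{\uparrow_\sigma})\succeq_{\mathrm{ord}(\sigma)}q$.
4. $({\downarrow}a){\uparrow}\succeq a$.
5. If $\Phi$ is large, then $\Phi\,\vec a\succeq({\downarrow}\vec a){\uparrow}$. In particular, $\Phi\,\vec a$ is large.

*Proof.* Items 1 and 5 follow from the definitions. For 2, take the summand $d=\mathrm{ord}(a)$ and use 1. Items 3 and 4 go by induction on the type.

For 3, let $d\le k=\mathrm{ord}(\sigma)$ and $p=(p_0,\dots,p_{d-1},\bot,\dots)$. Then $(q{\uparrow})[p]=\mathrm{act}_k(m)$, where $m=q\sqcup\bigsqcup_i{\downarrow}(p{\uparrow_{\sigma_i}})$. If $k>0$, then some $\sigma_i$ has order $k-1$, so $m\succeq_{k-1}p$ by induction. Hence the $d$-th summand dominates $q_d\,p_0\cdots p_{d-1}$.

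For 4, let $m={\downarrow}a\sqcup{\downarrow}\vec x$. By 2 and induction, $({\downarrow}a){\uparrow}\,\vec x\succeq a[m]\succeq a\,\vec x$. ∎

### 5.2. The Embedding

Translate schemes into expressions by

$$\mathsf c^*=\bot,\quad y^*=y,\quad f(\vec A)^*=f\,\vec A^*,\quad(\lambda\vec y.s)^*=\lambda\vec y.s^*,\quad(B\cdot A_1\cdots A_n)^*=\mathsf{ap}\,B^*\,\vec A^*,$$

where $n\ge1$ and $B$ is a variable or an abstraction. The translation commutes with substitution of long terms.

**Definition 5.3.** A *simplification ordering* is an ordering in which all unmarked function symbols and all $\mathsf{ap}_\sigma$ are large. A term $s$ is *embedded* in $t$, written $s\trianglelefteq t$, if $t^*\succeq s^*$ in the least simplification ordering.

On closed long terms of base type, write $s\searrow s'$ in either of two cases:

* $s=(\lambda\vec y.t)\cdot\vec A$ and $s'=t[\vec y:=\vec A]$, the *full contractum* of $s$;
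* $s$ has an argument $\lambda\vec y.t$, and $s'$ is $t$ with dummies substituted for $\vec y$.

**Lemma 5.4.** In a simplification ordering, every redex dominates its full contractum, and $s\searrow s'$ implies $s^*\succeq s'^*$.

*Proof.* Let $\Phi$ be large, let $\Phi\,\vec a$ have base type, and put $m={\downarrow}\vec a$. Then $\Phi\,\vec a\succeq a_i[m]\succeq a_i\,\bot\cdots\bot$. For $\Phi=\mathsf{ap}$, Lemma 5.2(4) also gives $a_1[m]\succeq a_1\,a_2\cdots a_n$. ∎

**Example 5.5.** Largeness of $\mathsf h$ gives $\mathsf h\,x\,F\succeq F\,x$. So the terms of Example 4.1 satisfy $A_n\trianglelefteq A_{n+1}$.

**Theorem 5.6.** For every finite set $\mathcal S$ of schemes and every type $\sigma$, the terms of type $\sigma$ in $\mathrm{Gen}(\mathcal S)$ are well-quasi-ordered by $\trianglelefteq$.

The next two sections prove this. Throughout them we fix a simplification ordering.

## 6. Factorising Terms

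*This section introduces a linear form of terms, called nets, and shows how to separate two sets of variables in a net.*

### 6.1. Nets

**Definition 6.1.** *Nets* $t$ and *net abstractions* $A$ are given by

$$t::=y\,A_1\cdots A_n\ \ (\text{of type }o),\qquad A::=\lambda\vec v.t,$$

where each variable, free or bound, occurs exactly once as a head. Each variable $y$ comes with a *guard* $g_y$, a closed large expression of its type. The *value* is defined by

$$|y\,\vec A|=(y\sqcup g_y)\,|\vec A|,\qquad|\lambda\vec v.t|=\lambda\vec v.|t|.$$

We write $A^0$ for $|A|$ with $\bot$ substituted for all free variables. We write $A\langle V{:}q\rangle$ for $|A|$ with $q{\uparrow}$ substituted for each variable in $V$. We abbreviate ${\downarrow}|A|$ to ${\downarrow}A$. Since guards are large,

$$|h\,\vec A|\succeq\mathrm{act}_{\mathrm{ord}(h)}({\downarrow}\vec A).\tag{$*$}$$

The variables *attached* to $y$ are $y$ itself and, recursively, the parameters of the arguments of attached variables. None of them has a higher order than $y$.

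Substituting into a net and normalising removes some guards. The next notion ensures that these guards are redundant.

**Definition 6.2.** Let $y$ occur as $y\,B_1\cdots B_n$. An abstraction $A=\lambda w_1\dots w_n.s$ of the same type *fits* $y$ if $A^0\succeq g_y$ and each $B_i$ fits $w_i$.

A transformation of nets is *harmless* if every surviving variable keeps its guard, and each of its arguments $B$ becomes some $B'$ with the same parameters and with $B'^0\succeq B^0$.

Suppose that $A$ fits $y$ and that both sides undergo a harmless transformation. If $A^0$ does not decrease, then $A$ still fits $y$. This is immediate by induction on the type.

**Lemma 6.3 (Cut).** Let $y$ be free in $t$, let $A$ fit $y$, and let $t$ and $A$ share no variables. Then there is a net $t\{y:=A\}$ whose value is equivalent to $|t|[y:=|A|]$. It has the variables of $t$ and $A$, except those attached to $y$ or to a parameter of $A$. The transformation is harmless.

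*Proof.* Use induction on the type of $y$. With the notation of Definition 6.2, replace $y\,\vec B$ by $s\{w_1:=B_1\}\cdots\{w_n:=B_n\}$. By harmlessness, each of these cuts preserves the fits needed for the later ones.

Since $|A|\succeq A^0\succeq g_y$, we have $(|A|\sqcup g_y)\,|\vec B|\equiv|s|[\vec w:=|\vec B|]$, which gives the claim about the value. An argument $C$ that contains $y$ acquires the value $|C|[y:=|A|]\succeq C^0$. So the transformation is harmless. ∎

### 6.2. Factorisations

An abstraction $Z$ *carries* a set of variables $X$ if $Z\langle X{:}q\rangle\succeq q{\uparrow}$ for all buses $q$. It is *rooted* if $Z=\lambda\vec e.\,h\,\vec A$, where $\mathrm{ord}(\vec e)<\mathrm{ord}(h)$ and ${\downarrow}\vec A\succeq{\downarrow}\vec e$. By $(*)$, a rooted abstraction has a large value.

**Definition 6.4.** Let $V$ and $X$ be disjoint finite sets of variables, none of them bound in the net $t$. A *$(V,X)$-factorisation* of $t$ consists of a net $t'$, new variables $z_1,\dots,z_m$ free in $t'$, and net abstractions $Z_1,\dots,Z_m$ called *ports*, subject to the following conditions.

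* **(F1)** $|t|\equiv|t'|[\vec z:=|\vec Z|]$. Apart from $\vec z$, the free variables of $t'$ and of the ports partition $FV(t)$. No variable of $X$ occurs in $t'$. Each port contains a variable of $X$ and none of $V$.
* **(F2)** Each port is rooted and carries $X$, and $t'\langle V{:}q\rangle\succeq z_i[q]$ for all $i$ and $q$.
* **(F3)** The variables that occur are those of $t$ and those attached to some $z_i$ or to a parameter of a port. The transformation is harmless for the variables of $t$. Moreover, $g_{z_i}=Z_i^0$ and $Z_i$ fits $z_i$.
* **(F4)** $\mathrm{ord}(z_i)\le\min(\mathrm{ord}(X),\ \mathrm{ord}(V)+1)$.

For example, let $t=h\,(\lambda u.x\,u)\,(v\,a)$ with $u,a:o$. It has a $(\{v\},\{x\})$-factorisation with $t'=z\,(v\,a)$ and port $\lambda e.\,h\,(\lambda u.x\,u)\,e$. The port takes the value $v\,a$ as its parameter, rather than the function $v$.

To *factorise an abstraction $A=\lambda\vec w.s$ at $(U,X)$* means to take a $(U\cup\vec w,X)$-factorisation of $s$ and to put $A'=\lambda\vec w.s'$.

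**Lemma 6.5.** In this situation:

1. $|A'|$ dominates the result of replacing the free variables of $|A|$ outside $U$ by $\bot$. In particular $A'^0\succeq A^0$, and $A'$ fits every variable that $A$ fits.
2. $A'\langle U{:}q\rangle[q]\succeq z_i[q]$ for all $i$ and $q$.

*Proof.* The ports contain no variable of $U\cup\vec w$. So the replacement in 1 turns $|Z_i|$ into $g_{z_i}$, which is already present in $|A'|$. Now use (F1). Item 2 is (F2). ∎

A net is *below* $t=h\,\vec A$ if each of its variables either occurs in $\vec A$ or has order less than $\mathrm{ord}(h)$. The multiset of the orders of its variables is then smaller than that of $t$, so we can use induction along this relation.

***Splitting.*** Suppose that all nets below $t=h\,\vec A$ have factorisations, for all $V$ and $X$. To *split $t$ at $Y$*, factorise every $A_j$ at $(\emptyset,Y)$. This gives a net $h\,\vec A^\circ$, new variables $\vec e$ and ports $\vec E$. By Lemma 6.5 the transformation is harmless and

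$${\downarrow}\vec A^\circ\succeq{\downarrow}\vec e.\tag{$**$}$$

By (F4), $\mathrm{ord}(\vec e)<\mathrm{ord}(h)$. Hence the bodies of the $E_i$ are below $t$, and so is every net below $h\,\vec A^\circ$.

**Lemma 6.6.** Let $G=\lambda\vec e.t$ be rooted, let $X$ be disjoint from $\vec e$, and suppose that all nets below $t$ have factorisations. Then one of the following holds.

1. $G$ contains a variable of $X$, carries $X$, and has order at most $\mathrm{ord}(X)$.
2. $t$ has an $(\vec e,X)$-factorisation in which the bodies of the ports are below $t$.

*Proof.* Let $t=h\,\vec A$ and $k=\mathrm{ord}(G)\le\mathrm{ord}(h)$. To say that $G$ carries $X$ is to say that

$$t\langle X{:}q\rangle\succeq\mathrm{act}_k(q\sqcup{\downarrow}\vec e).$$

If $h\in X$, this follows from ${\downarrow}\vec A\succeq{\downarrow}\vec e$, and 1 holds. Otherwise split $t$ at $X$, obtaining $h\,\vec A^\circ$, variables $\vec r$ and ports $\vec R$.

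*Suppose that some $r_l$ has order at least $k$.* By $(**)$, (F2) and Lemma 5.2(3),

$${\downarrow}\vec A\langle X{:}q\rangle\succeq{\downarrow}R_l\langle X{:}q\rangle\succeq_kq.$$

Together with $(*)$ and rootedness, this shows that $G$ carries $X$. Also $k\le\mathrm{ord}(r_l)\le\mathrm{ord}(X)$, so 1 holds.

*Suppose that all $r_l$ have order less than $k$.* Factorise each $R_l$ at $(\vec e,X)$, obtaining $R'_l$. Take all ports that arise in this way. Since $R'_l$ fits $r_l$, we can put

$$t'=h\,\vec A'=(h\,\vec A^\circ)\{\vec r:=\vec R'\}.$$

Conditions (F1) and (F3) follow from Lemma 6.3. The variables $\vec e$ and the parameters of the $R_l$ have order less than $k$, so the ports have order at most $k$. This gives (F4). It also shows that the new variables inside the ports have order less than $k$, so the bodies of the ports are below $t$.

It remains to prove the inequality in (F2). By Lemma 6.5(1) for the $R'_l$, each $|A'_j|$ dominates $|A_j|$ with the variables outside $\vec e$ replaced by $\bot$. Therefore ${\downarrow}\vec A'\succeq{\downarrow}\vec e$. Put $m={\downarrow}\vec A'\langle\vec e{:}q\rangle$. Then $m\succeq_{k-1}q$ by Lemma 5.2(3), and $m\succeq{\downarrow}R'_l\langle\vec e{:}q\rangle$ by $(**)$. So for a port variable $z$ of $R'_l$,

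$$t'\langle\vec e{:}q\rangle\succeq\mathrm{act}_k(m)\succeq R'_l\langle\vec e{:}q\rangle[m]\succeq R'_l\langle\vec e{:}q\rangle[q]\succeq z[q].$$

Thus 2 holds. ∎

**Theorem 6.7.** Every net has a $(V,X)$-factorisation, for all $V$ and $X$ as in Definition 6.4.

*Proof.* Let $t=h\,\vec A$, and assume the theorem for all nets below $t$.

*Case $h\in V$.* Factorise each $A_j$ at $(V,X)$ and put $t'=h\,\vec A'$. Conditions (F1) and (F3) are inherited, using Lemma 6.5(1) for the arguments of $h$. Condition (F4) is inherited because the parameters of the $A_j$ have lower order than $h$. For a port variable $z$ of $A'_j$,

$$t'\langle V{:}q\rangle\succeq\mathrm{act}_{\mathrm{ord}(h)}\big(q\sqcup{\downarrow}\vec A'\langle V{:}q\rangle\big)\succeq A'_j\langle V{:}q\rangle[q]\succeq z[q].$$

*Case $h\notin V$.* Split $t$ at $V$, obtaining a net $t^\circ$, variables $\vec e$ and ports $\vec E$. The abstraction $G=\lambda\vec e.t^\circ$ is rooted by $(**)$. It contains no variable of $V$, and its order $k$ is at most $\mathrm{ord}(V)+1$.

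Factorise each $E_i$ at $(V,X)$, obtaining $E'_i$. Call the resulting ports *inner*. They satisfy (F4), since $\mathrm{ord}(E_i)\le\mathrm{ord}(V)$. By Lemma 6.5(1), $E'_i$ still fits $e_i$ and still carries $V$.

Put $m={\downarrow}\vec E'\langle V{:}q\rangle$. Then $m\succeq_{\mathrm{ord}(e_i)}q$ for each $i$. So for a port variable $z$ of $E'_i$,

$$\mathrm{act}_k(m)\succeq E'_i\langle V{:}q\rangle[m]\succeq E'_i\langle V{:}q\rangle[q]\succeq z[q].$$

For the inner ports it will therefore suffice to show that $t'\langle V{:}q\rangle\succeq\mathrm{act}_k(m)$. Now apply Lemma 6.6 to $G$ and $X$.

In alternative 1, take $G$ as an additional port, with variable $z$ and guard $G^0$, and put $t'=z\,\vec E'$. Then $G$ fits $z$, and (F1), (F3) and (F4) hold. Since the $E'_i$ carry $V$, we have $t'\langle V{:}q\rangle\succeq z[q]$. By $(*)$, we also have $t'\langle V{:}q\rangle\succeq\mathrm{act}_k(m)$.

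In alternative 2, let $u$ be the net of the $(\vec e,X)$-factorisation of $t^\circ$. Take its ports together with the inner ones, and put $t'=u\{\vec e:=\vec E'\}$. Lemma 6.3 gives (F1) and (F3), and (F4) holds because $k\le\mathrm{ord}(V)+1$. Since the $E'_i$ carry $V$, each port variable $z$ of $u$ satisfies

$$t'\langle V{:}q\rangle\succeq u\langle\vec e{:}q\rangle\succeq z[q].$$

Finally, $|t^\circ|\succeq\mathrm{act}_k({\downarrow}\vec e)$ because $G$ is rooted. By Lemma 6.5(1), the same holds for $|u|$. Hence $t'\langle V{:}q\rangle\succeq\mathrm{act}_k(m)$. ∎

If $X=\{x\}$ and $x$ is free in $t$, there is exactly one port. It may contain other variables that we care about. The next lemma lets us assume that it carries each of them separately.

**Lemma 6.8.** Let $V$ and $P\ne\emptyset$ be disjoint sets of free variables of $t$. Let $\kappa$ be the least order of a port in any $(V,\{x\})$-factorisation of $t$ with $x\in P$. Then some such port of order $\kappa$ carries $\{y\}$ for every $y\in P$ that it contains.

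*Proof.* Among the ports of order $\kappa$, choose $Z=\lambda\vec e.s$ so that the multiset of orders of the variables in $s$ is minimal. Let $t'$ and $z$ belong to its factorisation.

Suppose that $Z$ contains $y\in P$ and does not carry $\{y\}$. By Lemma 6.6, $s$ has an $(\vec e,\{y\})$-factorisation $u,z',Z'$ in which the body of $Z'$ is below $s$. By (F4), $\mathrm{ord}(Z')\le\kappa$.

By Lemma 6.5(1), $\lambda\vec e.u$ fits $z$. The net $t''=t'\{z:=\lambda\vec e.u\}$ satisfies

$$t''\langle V{:}q\rangle\succeq u\langle\vec e{:}q\rangle\succeq z'[q].$$

So $t''$ and $Z'$ form a $(V,\{y\})$-factorisation of $t$. This contradicts the choice of $Z$. ∎

## 7. Proof of the Kruskal Theorem

*This section turns schemes into nets, and then removes their ports one at a time by a minimal bad sequence argument.*

**Definition 7.1.** A *generator* consists of variables $\vec y$ and a net $t$. Each free variable $u$ of $t$ is of one of three kinds.

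* An *input* stands for $\Phi_u\,y_i$, for some $i$ with $\mathrm{ord}(u)\le\mathrm{ord}(y_i)$.
* A *plug* stands for $\Phi_u\,\Box_1\cdots\Box_n$, with $n\ge0$ typed holes.
* A *leaf* stands for any member of a fixed well-quasi-ordered set of closed expressions.

The $\Phi_u$ are fixed closed large expressions. An *instance* is $\lambda\vec y.|t|$ after these replacements, with all holes filled. For a finite set $\mathcal K$ of generators, $\mathcal G(\mathcal K)$ is the least set containing all instances whose holes are filled from $\mathcal G(\mathcal K)$.

**Lemma 7.2.** For each finite set $\mathcal S$ of schemes there is a finite $\mathcal K$ such that the translation of every member of $\mathrm{Gen}(\mathcal S)$ is equivalent to a member of $\mathcal G(\mathcal K)$.

*Proof.* Fix a scheme $S=\lambda\vec y.s_0$. For each base-type subscheme $s$, we construct a net $t$ with guards $H$ and a substitution $\theta$ such that $s^*\equiv|t|\theta$. Each $\theta(u)$ will have the form $\Phi\,\vec a$ with $\Phi$ closed and large. Moreover, either $\vec a$ consists of free variables of $S$, or it is a single variable of order at least $\mathrm{ord}(u)$.

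Write $s^*=\Phi_0\,\vec a\,A_1^*\cdots A_n^*$, where $A_j=\lambda\vec v_j.s_j$, as follows.

* If $s$ is headed by a variable, then $\vec a$ is that variable, and $\Phi_0$ is $\mathsf{ap}$ or, for a base-type variable, the identity.
* If $s$ is a redex, then $\vec a$ is empty and $\Phi_0=\mathsf{ap}$.
* If $s$ is headed by a symbol, then $\vec a$ lists the arguments that are free variables of $S$ standing alone. The expression $\Phi_0$ is the translated symbol with its arguments permuted.

In each case $\Phi_0$ is large.

Take $t_j,\theta_j$ for the $s_j$, with disjoint variables. Let $\vec u_j$ be the free variables of $t_j$ whose image mentions a variable of $\vec v_j$. Put $t=h\,(\lambda\vec u_1.t_1)\cdots(\lambda\vec u_n.t_n)$ with $h$ fresh, and

$$\theta(h)=\lambda\vec B.\ \Phi_0\,\vec a\;C_1\cdots C_n,\qquad\text{where }C_j=\lambda\vec v_j.\,B_j\,\theta_j(\vec u_j).$$

On the other free variables, $\theta$ agrees with the $\theta_j$.

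By Lemma 5.2(5) and (3), $C_j[q]\succeq B_j[q]$ for all $q$, so ${\downarrow}C_j\succeq{\downarrow}B_j$. Also $\mathrm{ord}(h)\le\mathrm{ord}(\Phi_0\,\vec a)$. Hence $\lambda\vec a.\theta(h)$ is large, the guard of $h$ is redundant, and $s^*\equiv|t|\theta$.

For $s=s_0$, call $u$ an input if $\theta(u)$ mentions some $y_i$, and a plug otherwise. This gives a generator for $S$. ∎

Theorem 5.6 now follows by applying the next result to the least simplification ordering.

**Theorem 7.3.** For finite $\mathcal K$, the members of $\mathcal G(\mathcal K)$ of each type are well-quasi-ordered.

*Proof.* We use induction on the total number of plugs. If there are none, each instance is a monotonic function of finitely many leaves, and the claim holds.

Otherwise, consider all $(V,\{x\})$-factorisations of the nets of the generators, where $V$ is the set of inputs and $x$ is a plug. Let $\kappa$ be the least order of any of their ports.

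*Step 1. If $G$ is an instance and $g$ fills one of its holes, then ${\downarrow}G\succeq_\kappa{\downarrow}g$.*

Let the hole belong to the plug $x$. Take any $(V,\{x\})$-factorisation, and let $b$ be the closed value that its port receives in $G$.

In $G[q]$, each input is replaced by an expression that dominates $q{\uparrow}$, by Lemma 5.2(5) and (3). So (F1) and (F2) give $G[q]\succeq b[q]$ for all $q$. Therefore

$${\downarrow}G\succeq{\downarrow}b.\tag{$\dagger$}$$

The plug $x$ is replaced by an expression that dominates $({\downarrow}g){\uparrow}$. Since the port carries $\{x\}$, we get $b\succeq({\downarrow}g){\uparrow}$. As $\mathrm{ord}(b)\ge\kappa$, Lemma 5.2(3) gives ${\downarrow}b\succeq_\kappa{\downarrow}g$.

*Step 2. Choosing a port.*

By Lemma 6.8, some generator $K$ has a factorisation $t',z,Z$ in which $Z$ has order $\kappa$ and carries each of its plugs separately. The other free variables of $Z$ are leaves.

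A *$Z$-instance* is $|Z|$ with its leaves chosen and its holes filled from $\mathcal G(\mathcal K)$. We equip it with derivations of these fillings. Its *size* is the number of generators used in the derivations. Each use of $K$ in them determines a smaller $Z$-instance, which we call a *subinstance*.

We claim that a $Z$-instance $a$ dominates each of its subinstances $b$. Let $b$ arise in the derivation of the filling $g$. By $(\dagger)$ and repeated use of Step 1, ${\downarrow}g\succeq_\kappa{\downarrow}b$. The port $Z$ carries the plug that contains $g$, and has order $\kappa$. So by Lemma 5.2(1) and (4),

$$a\succeq({\downarrow}g){\uparrow}\succeq({\downarrow}b){\uparrow}\succeq b.$$

For a well-quasi-ordered set $\mathcal Y$ of $Z$-instances, define $\mathcal K_{\mathcal Y}$ by replacing the net of $K$ by $t'$, with $z$ as a leaf ranging over $\mathcal Y$. This set of generators has fewer plugs, so the induction hypothesis applies to it.

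*Step 3. The set $\mathcal Z$ of all $Z$-instances is well-quasi-ordered.*

Suppose not. Choose a bad sequence $a_0,a_1,\dots$, taking each $a_n$ of least size among the bad continuations of $a_0,\dots,a_{n-1}$. Let $\mathcal Y$ be the set of subinstances of the $a_n$.

The set $\mathcal Y$ is well-quasi-ordered. Otherwise it has a bad sequence $b_0,b_1,\dots$ in which $b_k$ is a subinstance of $a_{n_k}$ and $n_0<n_1<\cdots$. Since $b_k\preceq a_{n_k}$, the sequence $a_0,\dots,a_{n_0-1},b_0,b_1,\dots$ is bad. This contradicts the choice of $a_{n_0}$.

By (F1), the fillings of the holes of each $a_n$ are equivalent to members of $\mathcal G(\mathcal K_{\mathcal Y})$. Thus each of the finitely many holes and leaves of $Z$ ranges over a wqo. So there are $i<j$ such that all these values increase from $a_i$ to $a_j$. Then $a_i\preceq a_j$, a contradiction.

Finally, by (F1), every member of $\mathcal G(\mathcal K)$ is equivalent to a member of $\mathcal G(\mathcal K_{\mathcal Z})$. The induction hypothesis completes the proof. ∎

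## 8. Termination of Local AFSs

*This section finds a dependency chain inside a finitely generated set, and derives the termination theorem.*

### 8.1. Finitely Generated Chains

Fix a local AFS $\mathcal R$.

**Lemma 8.1.** If $\mathcal R$ is non-terminating, then so is some closed long term of base type.

*Proof.* Substituting dummies and applying to dummies gives a closed non-terminating term of base type.

Let $\rightsquigarrow_\eta$ be the least reflexive relation that is compatible with term formation, such that $s\rightsquigarrow_\eta s'$ implies $s\rightsquigarrow_\eta\lambda z.s'\cdot z$ for functional $s$. It is closed under substitution. An expansion around an abstraction or around an applied term can be removed by β. This restores any β-redex, and any occurrence of a left-hand side, that the expansions have obscured.

Hence $s\to t$ and $s\rightsquigarrow_\eta s'$ imply $s'\to^+t'$ with $t\rightsquigarrow_\eta t'$. So $\rightsquigarrow_\eta$ preserves non-termination, and finitely many such steps produce a long term. ∎

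Long terms are closed under $\to$. Write $\to_{\mathrm f}$ for a rule step or the full contraction of a redex, at any position.

Fix a closed long non-terminating term $s_0$ of base type. Let $\mathcal N$ be generated by the subschemes of $s_0$ and of the right-hand sides, together with $\mathsf c$ and the dummies for their bound variables. It has the following closure properties.

* The arguments of a member of $\mathcal N$, and the head of a redex in $\mathcal N$, are in $\mathcal N$.
* If $\lambda\vec y.t$ and $\vec A$ are in $\mathcal N$, then so is $t[\vec y:=\vec A]$.

To see this, write the member as $S\delta$ with $S$ not a variable. Each term in question is then a value of $\delta$ or an instance of a subscheme of $S$. In particular, $\mathcal N$ is closed under $\searrow$.

**Lemma 8.2.** Let $p$ be a base-type subscheme of a left-hand side $l$, and let $\gamma$ instantiate the free variables of $l$ that occur in $p$. Let $s$ be long and terminating, with $s\to^*p\gamma$. Then $s\to_{\mathrm f}^*p\delta$ for some $\delta$ with $\delta\to^*\gamma$ pointwise. If $s\in\mathcal N$, then $\delta$ can be chosen with values in $\mathcal N$.

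*Proof.* Use induction on $s$ along reduction and the subterm relation. If $p$ is a free variable of $l$, map it to $s$.

Otherwise $p\gamma$ is not a redex. If $s$ is a redex, its full contractum therefore also reduces to $p\gamma$, and we apply the induction hypothesis to it.

Now let $s$ be headed by a symbol or a variable. If the reduction has no root step, treat the arguments separately and combine the substitutions by linearity. An argument matched by a free variable of $l$ is left unchanged. For any other argument, apply the induction hypothesis to its body. A body below a λ need not be in $\mathcal N$, but by locality it contributes nothing to $\delta$.

If the first root step uses $l'\to r'$ with substitution $\gamma'$, the same treatment of the arguments gives $s\to_{\mathrm f}^*l'\delta'$ with $\delta'\to^*\gamma'$. Then $r'\delta'$ is a proper reduct of $s$ and reduces to $p\gamma$. It lies in $\mathcal N$ if $s$ does. Apply the induction hypothesis to it. ∎

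A *candidate* of $r$ is a base-type subterm headed by a defined symbol or by an applied free variable of $r$, with dummies substituted for the variables bound above it. Each candidate $p$ of a rule $l\to r$ gives a *dependency pair* $l^\sharp\leadsto p^\sharp$, where $\sharp$ marks the head symbol if there is one. The pair is *collapsing* if $p$ is headed by a variable. This is the definition of [10] at base type, except that we do not discard subterms of $l$.

**Lemma 8.3.** There are terms $t_i=f_i(\vec A_i)\in\mathcal N$, rules $l_i\to r_i$, candidates $p_i$ of $r_i$ and closed long substitutions $\delta_i$, for $i\in\mathbb N$, such that

$$t_i\to_{\mathrm f}^*l_i\delta_i\ \text{ by steps in the arguments},\qquad r_i\delta_i\searrow^*p_i\delta_i\searrow^*t_{i+1}.$$

If $p_i$ is headed by a symbol, then $t_{i+1}=p_i\delta_i$.

*Proof.* Call a term *minimal* if it is non-terminating, is headed by a symbol, and has terminating arguments.

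Every closed long non-terminating $s$ of base type reaches a minimal term by $\searrow$. If an argument of $s$ is non-terminating, pass to its body with dummies substituted. If $s$ is a redex with terminating arguments, pass to its full contractum, which is non-terminating. This never contracts a redex headed by a dummy, so the inserted dummies behave as constants. The process is therefore a sequence of β-steps and subterm steps in the simply typed λ-calculus, and it stops.

Obtain $t_0$ from $s_0$ in this way. Given a minimal $t_i\in\mathcal N$, an infinite reduction from it contains a root step. Applying Lemma 8.2 to the arguments gives $t_i\to_{\mathrm f}^*l_i\delta_i$, where $\delta_i$ has terminating values in $\mathcal N$ and $r_i\delta_i$ is non-terminating.

Let $p_i$ come from a smallest base-type subterm of $r_i$ that is non-terminating after substituting dummies and $\delta_i$. Its arguments then terminate. So its head is a defined symbol or an applied free variable, and $p_i$ is a candidate. In the first case $p_i\delta_i$ is minimal. In the second, descend from it to a minimal term. ∎

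### 8.2. The Termination Theorem

**Theorem 8.4.** Let $\mathcal R$ be a local AFS in long form. Let $\succeq$ be a simplification ordering with $l^*\succeq r^*$ for all rules. Then $\mathcal R$ terminates if one of the following holds, where $\delta$ ranges over closed long substitutions.

1. $(l\delta)^*\succ(r\delta)^*$ for all rules and all $\delta$.
2. $(l^\sharp\delta)^*\succ(p^\sharp\delta)^*$ for all dependency pairs and all $\delta$. If there is a collapsing pair, then also $f\succeq f^\sharp$ for all defined symbols $f$.

*Proof.* Suppose that $\mathcal R$ is non-terminating, and take the sequence of Lemma 8.3. By Lemma 5.4, all steps $\to_{\mathrm f}$ and $\searrow$ are weakly decreasing. In case 1 we get $t_i^*\succ t_{i+1}^*$ for all $i$. In case 2 we get $(t_i^\sharp)^*\succ(t_{i+1}^\sharp)^*$ for all $i$.

Infinitely many $t_i$ have the same head symbol, and their arguments lie in $\mathcal N$. By Theorem 5.6, there are $i<j$ among them with $\vec A_i\trianglelefteq\vec A_j$ componentwise. Monotonicity gives $t_j^*\succeq t_i^*$ and $(t_j^\sharp)^*\succeq(t_i^\sharp)^*$. Either case is contradictory. ∎

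### 8.3. Weakly Monotonic Algebras

Let $D$ be any join-semilattice with a least element. Interpret $o$ by $D$, and $\sigma\Rightarrow\tau$ by the weakly monotonic functions, ordered pointwise. Interpret $\bot$ and $\sqcup$ by the least element and the join, and $\mathsf{ap}$ by $H$.

**Corollary 8.5.** Let $\mathcal R$ be a local AFS in long form. Interpret each function symbol by a weakly monotonic functional $\mathcal J_f\ge H$ over $D$. If $[\![l^*]\!]>[\![r^*]\!]$ for all rules and all valuations, then $\mathcal R$ terminates, whether or not $D$ is well-founded.

*Proof.* Interpret $f^\sharp$ like $f$. Comparison under all valuations is a simplification ordering, so Theorem 8.4(1) applies. ∎

**Example 8.6.** For Example 3.2, take $D=\mathbb R_{\ge0}$, $\mathcal J_{\mathsf{nil}}=0$ and $\mathcal J_{\mathsf{cons}}(x,y)=x+y+1$. Let $N(G)$ be the value of the first right-hand side. Let $S(x,G)$ be the value of the abstraction $\lambda F.\cdots$ in the second.

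The function $e(a)=a+1/(1+a)$ is monotonic and satisfies $e(a)>a$, although the gain tends to zero. Put

$$\begin{aligned}W_0(a,G)&=e\big(\max(H\,a\,G,\ N(G))\big),\\ W_{n+1}(a,G)&=e\big(\max(W_n(a,G),\ W_n(a,S(a,G)))\big),\end{aligned}$$

and $\mathcal J_{\mathsf{walk}}(a,G)=W_{\lfloor a\rfloor}(a,G)$. This functional is weakly monotonic and large. The first rule decreases because $W_0(0,G)>N(G)$. For the second, let $a=x+y+1$. Then

$$\mathcal J_{\mathsf{walk}}(a,G)\ge W_{\lfloor y\rfloor+1}(a,G)>W_{\lfloor y\rfloor}(a,S(a,G))\ge\mathcal J_{\mathsf{walk}}(y,S(x,G)).$$

So, unlike the relation in Example 4.2, the embedding is compatible with strictly decreasing recursion at higher types.

## 9. Conclusion

One inequality for each function symbol and each application operator is enough to well-quasi-order every finitely generated set of long λ-terms. For local AFSs, the dependency chains of [10] can be kept inside such a set. Simplification orderings therefore prove termination of these systems at all orders.

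As in first-order rewriting, the method does not cover every terminating system. For example, no simplification ordering strictly orients

$$\mathsf{and}(P,\mathsf{all}(Q))\to\mathsf{all}(\lambda x.\,\mathsf{and}(P,Q\cdot x)).$$

The right-hand side dominates $Q\cdot P$, which leads back to the left-hand side when $Q=\lambda x.\mathsf{and}(x,x)$ and $P=\mathsf{all}(Q)$. Theorem 8.4 also asks every unmarked symbol to be large, whereas the local method of [10] needs a subterm property only for tagged symbols. The two results thus complement each other.

We leave open whether $\trianglelefteq$ is a well-quasi-order on all closed long terms over a finite signature and finitely many types. Such a theorem would be the natural route to non-local systems.
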